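\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Determining a Submodular Function from Few Values: Clique Bounds and Their Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equality condition for fractional subadditivity of Jakhar \emph{et al.} (2025) shows that $n+1$ values single out a modular function among all normalized submodular functions on $n$ elements. We ask how many values are needed to single out a function that is not modular. We give bounds in terms of its interaction graph, which joins two elements when one can affect the marginal value of the other. If this graph has $\kappa$ nonempty cliques, then $2\kappa$ values suffice. So do $\kappa+2^\chi-1$ values, where $\chi$ is the chromatic number, and $(1+o(1))\kappa$ values when the clique number is bounded. At least $\kappa$ values are necessary when adjacent elements interact under every conditioning set, as they do for graph cut functions and all other quadratic submodular functions. For example, the cut function of a bipartite graph is determined by its values on the vertices, the edges, and three further sets. We also prove a stability version that uses polynomially many values in $\kappa$, and draw consequences for entropy. As an application, we give a deterministic algorithm that recovers an arbitrary submodular function exactly from $2\kappa+m\lceil\log_2 n\rceil$ value queries, where $m$ counts the edges of its interaction graph. The algorithm needs no prior information about the graph.
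\end{abstract}

\section{Introduction}
Entropies, matroid ranks, and graph cuts are all submodular functions of a subset of an $n$-element ground set~\cite{Fujishige}. Such a function has $2^n$ values, and a few of them usually say little about the rest. Even for monotone functions, polynomially many value queries can leave an uncertainty of a factor $\Omega(\sqrt n/\log n)$~\cite{GHIM}.

Modular functions are an exception. Jakhar, Kurri, Chillara, and Prabhakaran~\cite{JKCP} proved that they are the only functions for which fractional subadditivity~\cite{MT} is tight, for any fractional partition that separates all pairs of elements. They pointed out that modularity can therefore be recognized from a short list of values~\cite[Remark~3]{JKCP}. In particular, the values of a modular function on the singletons and on the ground set have no other submodular extension that vanishes on the empty set.

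\emph{How many values are needed to determine, among all submodular functions, a function that is not modular?} We study this question through the interaction graph of the function. Let $\kappa$ be the number of nonempty cliques of this graph. The function is a sum of terms indexed by these cliques, so it has $\kappa$ parameters. A competing submodular function may have $2^n-1$ parameters, and interpolation does not exclude it. We obtain the following results.
\begin{itemize}
\item Every submodular function is determined by at most $2\kappa$ of its values, and by $(1+o(1))\kappa$ values if the clique number is bounded. If the chromatic number is bounded, $\kappa+O(1)$ values suffice. At least $\kappa$ values are needed when adjacent elements interact under every conditioning set (Proposition~\ref{prop:reduction} and Theorem~\ref{thm:main}).
\item With a larger family of sets, approximate agreement on the family implies approximate agreement everywhere. The size of the family and the loss in accuracy are polynomial in $\kappa$ (Theorem~\ref{thm:stability}).
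\item For graph cut functions, these results answer the question within a factor of two, and asymptotically exactly for bounded clique number (Corollary~\ref{cor:cut}). For pairwise independent networks with private randomness, the lower bound holds even if the competitors must be entropy functions (Corollary~\ref{cor:entropy}).
\item For every graph, there is a linear inequality with at most $2\kappa$ terms that holds for all submodular functions and is tight exactly for sums of clique terms (Corollary~\ref{cor:inequality}). For the edgeless graph, subadditivity is such an inequality.
\item Every submodular function can be learned exactly from $O(\kappa\log n)$ value queries, with no promise about its interaction graph. On quadratic functions, a variant of the algorithm uses the optimal number of queries up to an absolute constant (Theorem~\ref{thm:learning}).
\end{itemize}

In the language of learning theory, we study the smallest teaching set~\cite{GK} of a function within the class of all submodular functions. Work on partial submodular functions~\cite{SV,BK} asks whether an extension exists, whereas we ask whether it is unique. Algorithms that reconstruct graphs~\cite{BM,RSW} or sparse set functions~\cite{SK} assume that the unknown function belongs to the restricted class. The closest precedents known to us, besides~\cite{JKCP}, concern matroids: Seymour's test for graphic matroids~\cite{Seymour} and the oracle lower bounds of Jensen and Korte~\cite{JK}. We are not aware of an earlier bound of the present kind for cut functions.

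\section{Preliminaries}
\textit{Notation}: Let $V=[1:n]=\{1,\ldots,n\}$, with $n\ge2$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. For a set function $f$, put $f(S|T)=f(S\cup T)-f(T)$. For distinct $i,j\notin K$, put
\begin{align*}
I_f(i;j|K)={}&f(K+i)+f(K+j)\\
&-f(K+i+j)-f(K).
\end{align*}
For a graph $G$ on $V$, we write $N(i)$ for the set of neighbors of $i$. The number of nonempty cliques, the clique number, and the chromatic number are denoted by $\kappa(G)$, $\omega(G)$, and $\chi(G)$. Cliques need not be maximal, so $\kappa(G)$ counts the vertices, the edges, the triangles, and so on.

\begin{definition}[Submodular and $G$-Submodular Functions]
A function $f:2^V\to\mathbb R$ is submodular if all the quantities $I_f(i;j|K)$ are nonnegative. For a graph $G$ on $V$ and $W\subseteq V$, a function $h:2^W\to\mathbb R$ is $G$-submodular if $I_h(i;j|K)\ge0$ whenever $i$ and $j$ are not adjacent in $G$.
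\end{definition}

The first condition is equivalent to the usual definition~\cite{Fujishige}. Submodular functions are always normalized by $f(\emptyset)=0$ in this paper. We impose no normalization on $G$-submodular functions.

Let $h$ be $G$-submodular, and let $A,B,K$ be disjoint sets such that no edge joins $A$ to $B$. Then
\begin{align}\label{eq:cond}
h(A|K\cup B)\le h(A|K).
\end{align}
Indeed, the difference between the two sides telescopes into the sum of $I_h(a;b|K\cup A_{<a}\cup B_{<b})$ over $a\in A$ and $b\in B$, where $A_{<a}=\{i\in A:i<a\}$.

\begin{definition}[Interaction Graph]
The interaction graph $G_f$ of $f:2^V\to\mathbb R$ joins $i$ and $j$ if $I_f(i;j|K)\ne0$ for some $K$. A submodular function $f$ is edge-strict if $I_f(i;j|K)>0$ for every edge $ij$ of $G_f$ and every $K\subseteq V\setminus\{i,j\}$.
\end{definition}

Let $\mathcal L_G$ be the space of functions $f$ with $f(\emptyset)=0$ and $G_f\subseteq G$. Every set function has a unique expansion $f(S)=\sum_{T\subseteq S}\hat f(T)$, and
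\begin{align*}
I_f(i;j|K)=-\sum_{T\subseteq K}\hat f(T+i+j).
\end{align*}
M\"obius inversion gives the following standard fact, familiar from the Hammersley--Clifford theorem~\cite{Grimmett}.

\begin{lemma}\label{lem:mobius}
A function $f$ belongs to $\mathcal L_G$ if and only if $\hat f$ is supported on the nonempty cliques of $G$. Hence $\dim\mathcal L_G=\kappa(G)$, and a member of $\mathcal L_G$ that vanishes on all cliques is zero.
\end{lemma}

\begin{definition}[Determining Family]
A family $\mathcal F$ of nonempty subsets of $V$ determines a submodular function $f$ if no other submodular function agrees with $f$ on $\mathcal F$. The least size of such a family is denoted by $\tau(f)$.
\end{definition}

Our starting point is the following result.

\begin{theorem}[{\cite{MT}, \cite[Theorem~4]{JKCP}}]\label{thm:source}
Let $\mathcal F$ be a family of proper subsets of $V$ such that, for any two elements, some member contains exactly one of them. Let $\gamma:\mathcal F\to(0,\infty)$ satisfy $\sum_{S\ni i}\gamma(S)=1$ for all $i$. Then every submodular $f$ satisfies $f(V)\le\sum_{S\in\mathcal F}\gamma(S)f(S)$, with equality if and only if $f$ is modular, i.e., $G_f$ has no edges.
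\end{theorem}

The partition into singletons gives $\tau(f)\le n+1$ for modular $f$.

\section{Determining Families for Submodular Functions}\label{sec:main}
We first reduce the question to one about graphs. Call a family $\mathcal F$ of nonempty sets \emph{rigid} for $G$ if the only $G$-submodular function on $2^V$ that vanishes on $\mathcal F\cup\{\emptyset\}$ is zero. Let $\tau(G)$ be the least size of a rigid family.

\begin{proposition}\label{prop:reduction}
Let $G$ be a graph on $V$.
\begin{enumerate}[leftmargin=*]
\item If $\mathcal F$ is rigid for $G$, then a submodular function that agrees on $\mathcal F$ with some $p\in\mathcal L_G$ is equal to $p$.
\item If $\mathcal F$ determines an edge-strict function $f$ with $G_f=G$, then $\mathcal F$ is rigid for $G$.
\end{enumerate}
Consequently, every submodular $f$ satisfies $\tau(f)\le\tau(G_f)$, with equality if $f$ is edge-strict.
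\end{proposition}

The short proof is in Appendix~\ref{app:reduction}. Edge-strictness is the generic case: any submodular member of $\mathcal L_G$ becomes edge-strict when an arbitrarily small positive multiple of the cut function of $G$ is added to it. Our main result estimates $\tau(G)$.

\begin{theorem}\label{thm:main}
Let $G$ be a graph on $V$, and write $\kappa=\kappa(G)$, $\chi=\chi(G)$, and $\omega=\omega(G)$.
\begin{enumerate}[leftmargin=*]
\item We have
\begin{align}
\kappa\le\tau(G)\le2\kappa,
\end{align}
and $\tau(G)\ge\kappa+1$ unless $G$ is complete.
\item For any proper coloring of $G$, the nonempty cliques and the nonempty unions of color classes form a rigid family. Hence
\begin{align}
\tau(G)\le\kappa+2^\chi-1.
\end{align}
\item With $\delta=1/(4^\omega\,\omega!)$,
\begin{align}
\tau(G)\le\kappa+(\omega+1)(\kappa+1)^{1-\delta}.
\end{align}
In particular, $\tau(G)=(1+o(1))\kappa$ as $n\to\infty$ with $\omega$ bounded.
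\end{enumerate}
\end{theorem}

All three upper bounds come from one construction, which removes an independent set and continues both in the remaining graph and in the neighborhood of that set. The proof in~\cite{JKCP} traps a marginal value between its values under the smallest and the largest conditioning. Here these two bounds are functions on a neighborhood. We show that it suffices to check the upper function on the cliques and the lower function on a second, often much smaller, family. Checking both functions on both families would double the count at every level of the recursion. Appendix~\ref{app:main} contains the proof.

\begin{remark}
For the edgeless graph, Theorem~\ref{thm:main} gives $\tau(G)=n+1$. The family in part 2) then consists of the singletons and $V$, as in~\cite[Example~1]{JKCP}.
\end{remark}

\begin{remark}
Having few parameters does not by itself make a function easy to determine. Take $f(S)=\min\{|S|,k\}$ with $1\le k<n$. Then $I_f(i;j|K)=0$ unless $|K|=k-1$. A normalized function satisfying these equations is modular up to level $k$ and affine from level $k$ on, so such functions form a space of dimension only $n+1$. However, lowering $f$ by one at any single $k$-set preserves submodularity, as in the classical oracle lower bounds for matroids~\cite{JK}. Thus $\tau(f)\ge\binom nk$.
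\end{remark}

\begin{example}[Bipartite graphs]\label{ex:bipartite}
Let $G$ be bipartite with nonempty sides $A,B$, degrees $d_i$, and $m$ edges. Suppose that a submodular function $g$ satisfies $g(\{i\})=d_i$ for each vertex, $g(\{i,j\})=d_i+d_j-2$ for each edge, $g(A)=g(B)=m$, and $g(V)=0$. By part 2), $g(S)$ is the number of edges leaving $S$, for every $S$. For the $10\times10$ grid, $283$ values determine all $2^{100}$, and no $280$ values do.
\end{example}

\begin{example}[One missing edge]\label{ex:missing}
Let $G$ be the complete graph with the edge $12$ removed, so that $\kappa=3\cdot2^{n-2}-1$. Each set $S$ occurs in exactly one of the expressions $I_h(1;2|K)$. Therefore either the indicator function of the single set $S$ or its negative is $G$-submodular, and $\tau(G)=2^n-1$. So $\tau(G)=(1+o(1))\kappa$ can fail when the clique number is unbounded. The limit superior of $\tau(G)/\kappa(G)$ as $\kappa(G)\to\infty$ lies in $[4/3,2]$; we have not determined it.
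\end{example}

The next theorem allows errors in the known values, at the price of a larger family.

\begin{theorem}\label{thm:stability}
For every graph $G$ on $V$, with $\kappa$ and $\omega$ as above, there is a family $\mathcal R$ of at most $4^\omega\kappa$ nonempty sets with the following property. If $f$ and $g$ are submodular, $G_f\subseteq G$, and $|f-g|\le\varepsilon$ on $\mathcal R$, then
\begin{align}
|f(S)-g(S)|\le2^\omega(\kappa+1)\varepsilon,\quad\forall S\subseteq V.
\end{align}
\end{theorem}

Since $2^\omega\le\kappa+1$, both bounds are polynomial in $\kappa$. They are linear in $\kappa$ for bounded clique number. The proof appears in Appendix~\ref{app:stability}.

\section{Implications for Cut Functions, Entropy, and Matroid Rank}
We now consider three standard classes of submodular functions. The first two contain natural edge-strict examples. The third shows that the lower bound needs some hypothesis on the function.

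\subsection{Implications for Cut Functions}
Call a function \emph{quadratic} if it has the form
\begin{align}\label{eq:quadratic}
f(S)=\sum_{i\in S}a_i-\sum_{\{i,j\}\subseteq S}w_{ij}.
\end{align}
Here $I_f(i;j|K)=w_{ij}$ for every $K$, so every quadratic submodular function is edge-strict. This class includes the cut functions of undirected and directed graphs with positive weights, for which $G_f$ is the underlying undirected graph. Proposition~\ref{prop:reduction} and Theorem~\ref{thm:main} give the following.

\begin{corollary}\label{cor:cut}
Let $f$ be a quadratic submodular function whose interaction graph has $m$ edges and $\kappa$ nonempty cliques. Then $\kappa\le\tau(f)\le2\kappa$, and $\tau(f)=(1+o(1))\kappa$ as $n\to\infty$ with bounded clique number. In particular:
\begin{enumerate}[leftmargin=*]
\item if the graph is triangle-free, $\tau(f)=(1+o(1))(n+m)$;
\item if it is bipartite, $n+m\le\tau(f)\le n+m+3$;
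\item if it is planar, $\kappa\le\tau(f)\le\kappa+15$.
\end{enumerate}
\end{corollary}

Part 3) uses the four color theorem. A planar graph with $n\ge3$ has at most $8n-17$ nonempty cliques~\cite{Wood}. Hence fewer than $8n$ values determine any submodular function with a planar interaction graph.

\subsection{Implications for Entropy}
Let $X_1,\ldots,X_n$ take finitely many values, and put $\mathsf e(S)=H(X_S)$. Then $I_{\mathsf e}(i;j|K)=I(X_i;X_j|X_K)$. Thus $\mathsf e\in\mathcal L_G$ means that any two nonadjacent variables are conditionally independent given \emph{every} set of other variables.

An example is the pairwise independent network~\cite{PIN} with private randomness. Take mutually independent, nonconstant, finite-valued variables $Z_i$ for the vertices and $Y_e$ for the edges of $G$, and let $X_i=(Z_i,(Y_e)_{e\ni i})$.

\begin{corollary}\label{cor:entropy}
For this network, the following hold.
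\begin{enumerate}[leftmargin=*]
\item There is a family of $\tau(G)\le2\kappa(G)$ sets such that any $X'_1,\ldots,X'_n$ with $H(X'_S)=H(X_S)$ on the family satisfy $H(X'_S)=H(X_S)$ for all $S$.
\item For every family of fewer than $\kappa(G)$ sets, there are finite-valued $X'_1,\ldots,X'_n$ whose entropy function agrees with $\mathsf e$ on the family but not everywhere.
\end{enumerate}
\end{corollary}

Part 2) requires the competing function to be entropic. We obtain this from a theorem of Mat\'u\v{s}~\cite{Matus} in Appendix~\ref{app:entropy}.

\subsection{Comparison with Matroid Rank}
The argument behind Seymour's test for graphic matroids~\cite{Seymour} also applies when the competitors are arbitrary submodular functions.

\begin{proposition}[after~\cite{Seymour}]\label{prop:graphic}
The rank function $r$ of the cycle matroid of a connected loopless graph with $n$ edges satisfies $\tau(r)\le5n+2$.
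\end{proposition}

We include the argument in Appendix~\ref{app:graphic}. If the graph is $2$-connected, any two edges $i,j$ lie on a common cycle $C$, and $I_r(i;j|C-i-j)=1$. Then $\kappa(G_r)=2^n-1$. So the clique count can greatly exceed $\tau(f)$ for a function that is not edge-strict. For such functions we claim only the upper bounds.

\section{Applications}
\subsection{An Inequality for Every Graph}
Theorem~\ref{thm:source} describes modularity as the equality case of one short inequality. The same is possible for any prescribed interaction graph.

\begin{corollary}\label{cor:inequality}
For every graph $G$ on $V$, there are a family $\mathcal F$ of $\tau(G)\le2\kappa(G)$ sets and real weights $y(S)$ such that every submodular $f$ satisfies
\begin{align}\label{eq:inequality}
\sum_{S\in\mathcal F}y(S)f(S)\ge0,
\end{align}
with equality if and only if $G_f\subseteq G$.
\end{corollary}

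For entropy, the left side of \eqref{eq:inequality} is a nonnegative dependence measure that vanishes exactly when $I(X_i;X_j|X_K)=0$ for all nonadjacent $i,j$ and all $K$. It plays the role for $G$ that the $(\mathcal F,\gamma)$-mutual information of~\cite{JKCP} plays for the edgeless graph. For bipartite graphs it can be written in terms of the total correlation $\mathrm{TC}(X_S)=\sum_{i\in S}H(X_i)-H(X_S)$.

\begin{proposition}\label{prop:bipartite}
Let $G$ be bipartite with nonempty sides $A,B$ and edge set $E$. For finite-valued $X_1,\ldots,X_n$,
\begin{align}\label{eq:bipartite}
\sum_{ab\in E}I(X_a;X_b)\le{}&I(X_A;X_B)\nonumber\\
&+n\big(\mathrm{TC}(X_A)+\mathrm{TC}(X_B)\big),
\end{align}
with equality if and only if $I(X_i;X_j|X_K)=0$ for all distinct nonadjacent $i,j$ and all $K\subseteq V\setminus\{i,j\}$.
\end{proposition}

The inequality \eqref{eq:bipartite} is elementary; the equality condition uses Theorem~\ref{thm:main}. Both statements are proved in Appendix~\ref{app:inequality}.

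\subsection{Exact Learning Without a Promise}
The families of Section~\ref{sec:main} depend on the graph, and this is unavoidable. If $G$ is complete bipartite with sides $A$ and $V\setminus A$, the function equal to $-1$ at $A$ and to $0$ elsewhere is $G$-submodular. A single family that determines the cut functions of all complete bipartite graphs must therefore contain every nonempty proper subset of $V$.

Adaptive queries avoid this obstacle. By an \emph{exact learner} we mean a deterministic algorithm that, given exact value queries to any submodular $f$, stops and outputs the nonzero coefficients $\hat f(T)$. The sets that it queries must determine $f$, so it makes at least $\tau(f)$ queries on $f$.

\begin{theorem}\label{thm:learning}
For a submodular input $f$, let $m$ and $\kappa$ be the numbers of edges and nonempty cliques of $G_f$. Neither $G_f$ nor these numbers are given to the learner.
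\begin{enumerate}[leftmargin=*]
\item There is an exact learner that makes at most
\begin{align}
2\kappa+m\lceil\log_2n\rceil
\end{align}
queries and uses a number of arithmetic operations polynomial in $\kappa$.
\item There is an exact learner that makes $O(\kappa+m\log n)$ queries on every $f$, and $O(\kappa)$ queries on every quadratic $f$.
\end{enumerate}
\end{theorem}

\begin{remark}
On each edge-strict function, the query count of the first learner is within a factor $2+\lceil\log_2n\rceil$ of that of every exact learner, including one designed for that function. On each quadratic function, the second learner is within an absolute constant. Part 2) combines Theorem~\ref{thm:main} with the graph reconstruction theorem of Bshouty and Mazzawi~\cite{BM}, and we make no claim about its running time.
\end{remark}

The algorithms and their analysis are in Appendix~\ref{app:learning}.

\appendices

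\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
\emph{Proof of Part 1).} Let $g$ be submodular and agree with $p$ on $\mathcal F$. For nonadjacent $i,j$, we have $I_{g-p}(i;j|K)=I_g(i;j|K)\ge0$. So $g-p$ is $G$-submodular and vanishes on $\mathcal F\cup\{\emptyset\}$. By rigidity it is zero.

\emph{Proof of Part 2).} Let $h$ be $G$-submodular and vanish on $\mathcal F\cup\{\emptyset\}$. For $t>0$, the quantity $I_{f+th}(i;j|K)$ is nonnegative when $i,j$ are nonadjacent. When they are adjacent, it is positive for all sufficiently small $t$, by edge-strictness. There are finitely many such conditions, so $f+th$ is submodular for some $t>0$. It agrees with $f$ on $\mathcal F$, and hence $h=0$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Lower Bounds}
Let $\mathcal F$ be rigid. Every member of $\mathcal L_G$ is $G$-submodular, so the restriction map $\mathcal L_G\to\mathbb R^{\mathcal F}$ is injective. Lemma~\ref{lem:mobius} gives $|\mathcal F|\ge\kappa$.

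Suppose that $|\mathcal F|=\kappa$ and that $i\ne j$ are nonadjacent. The restriction map is then bijective. The function $g(S)=-\mathbf 1[\{i,j\}\subseteq S]$ is submodular and is not in $\mathcal L_G$, yet it agrees on $\mathcal F$ with some member of $\mathcal L_G$. This contradicts Proposition~\ref{prop:reduction}.

\subsection{Construction of Rigid Families}
We define the \emph{peeling families} of a set $W\subseteq V$ recursively. The only peeling family of $\emptyset$ is $\{\emptyset\}$. For $W\ne\emptyset$, choose
\begin{itemize}
\item a nonempty independent set $J\subseteq W$;
\item a set $U\subseteq W\setminus J$ containing $N(j)\cap W$ for all $j\in J$;
\item peeling families $\mathcal P'$ of $W\setminus J$ and $\mathcal P''$ of $U$.
\end{itemize}
Then
\begin{align}\label{eq:peeling}
\mathcal P=\mathcal P'\cup\{T\cup(W\setminus U):T\in\mathcal P''\}
\end{align}
is a peeling family of $W$. Every peeling family contains $\emptyset$.

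\begin{lemma}\label{lem:sandwich}
Let $\mathcal P$ be a peeling family of $W$, and let $\ell\le u$ be $G$-submodular functions on $2^W$. Suppose that $u$ vanishes on all cliques in $W$, including $\emptyset$, and that $\ell$ vanishes on $\mathcal P$. Then $\ell=u=0$.
\end{lemma}

\begin{proof}
We use induction on $|W|$. The case $W=\emptyset$ is immediate. Otherwise let $J,U,\mathcal P',\mathcal P''$ be as in \eqref{eq:peeling}, and put $B=W\setminus(J\cup U)$. No edge joins $J$ to $B$. The induction hypothesis for $W\setminus J$ gives
\begin{align}\label{eq:base}
\ell(K)=u(K)=0,\quad\forall K\subseteq W\setminus J.
\end{align}
For $T\subseteq U$ and $j\in J$, define
\begin{align*}
u_j(T)&=u\big((T\cap N(j))+j\big),\\
u'(T)&=\sum_{j\in J}u_j(T),\\
\ell'(T)&=\ell(T\cup J\cup B).
\end{align*}
These functions are $G$-submodular on $2^U$. Indeed, each $I_{u_j}(a;b|T)$ is either zero or of the form $I_u(a;b|\cdot)$, and each $I_{\ell'}(a;b|T)$ is of the form $I_\ell(a;b|\cdot)$. If $T$ is a clique, possibly empty, then so is $(T\cap N(j))+j$. Hence every $u_j$ vanishes on the cliques in $U$. Also, $\ell'$ vanishes on $\mathcal P''$ by \eqref{eq:peeling}.

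Fix $K\subseteq W\setminus J$ and $A\subseteq J$, and put $T=K\cap U$. Then
\begin{align}
\ell(K\cup A)&\le u(K\cup A)\nonumber\\
&=\sum_{j\in A}u(\{j\}|K\cup A_{<j})\label{eq:s1}\\
&\le\sum_{j\in A}u(\{j\}|K\cap N(j))\label{eq:s2}\\
&=\sum_{j\in A}u_j(T).\label{eq:s3}
\end{align}
Here \eqref{eq:s1} and \eqref{eq:s3} use \eqref{eq:base}. Step \eqref{eq:s2} is \eqref{eq:cond}, since none of the elements dropped from the conditioning is adjacent to $j$.

In the other direction, $T\cup B$ is obtained from $K$ by adding elements of $B$. So \eqref{eq:cond} and \eqref{eq:base} give
\begin{align}\label{eq:s4}
\ell(K\cup J)=\ell(J|K)\ge\ell(J|T\cup B)=\ell'(T).
\end{align}
Taking $A=J$ and combining \eqref{eq:s3} with \eqref{eq:s4}, we obtain $\ell'\le u'$. The induction hypothesis for $U$ now gives $\ell'=u'=0$.

For nonadjacent $a,b\in U$, the numbers $I_{u_j}(a;b|T)$, $j\in J$, are nonnegative and sum to zero. So they all vanish. By Lemma~\ref{lem:mobius}, applied to the graph induced on $U$, every $u_j$ is zero. The chain ending in \eqref{eq:s3} then shows that $\ell\le u\le0$ everywhere.

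Finally, for $K$ and $A$ as above,
\begin{align*}
0\le\ell(K\cup J)\le\ell(K\cup A)+\ell(K\cup(J\setminus A)).
\end{align*}
The first inequality is \eqref{eq:s4}. The second follows from \eqref{eq:cond} and \eqref{eq:base}, because $J$ is independent. Both terms on the right are nonpositive, so $\ell(K\cup A)=0$. Thus $0=\ell\le u\le0$.
\end{proof}

Taking $W=V$ and $\ell=u$ in Lemma~\ref{lem:sandwich} shows that the nonempty cliques and the nonempty members of any peeling family of $V$ form a rigid family. Let $c(W)$ be the least size of a peeling family of $W$. We have proved that
\begin{align}
\tau(G)&\le\kappa+c(V)-1,\label{eq:tauc}
\end{align}
and for every admissible choice of $J$ and $U$,
\begin{align}
c(W)&\le c(W\setminus J)+c(U).\label{eq:crec}
\end{align}

\subsection{Upper Bounds}
\emph{Proof of Part 1).} Let $k(W)$ be the number of cliques in $W$, including $\emptyset$. For $v\in W$,
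\begin{align}\label{eq:krec}
k(W)=k(W-v)+k(N(v)\cap W).
\end{align}
Use \eqref{eq:crec} with $J=\{v\}$ and $U=N(v)\cap W$. Since $c(\emptyset)=k(\emptyset)=1$, induction gives $c(W)\le k(W)$. Now \eqref{eq:tauc} gives $\tau(G)\le2\kappa$.

\emph{Proof of Part 2).} At each step of \eqref{eq:peeling}, take $J$ to be a color class, $U=W\setminus J$, and $\mathcal P''=\mathcal P'$. The resulting peeling family consists of all unions of color classes.

\emph{Proof of Part 3).} We begin with graphs of small degree.

\begin{claim}\label{claim:degree}
Let $\Delta\ge1$ be an integer. If the graph induced on $W$ has maximum degree at most $\Delta$ and clique number at most $r$, then $c(W)\le(\Delta+1)^{3r}$.
\end{claim}

\begin{proof}
We use induction on $r$. If $r=0$, then $W$ is empty. Let $r\ge1$. In the induced graph, each vertex has at most
\begin{align*}
\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\le\Delta^3
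\end{align*}
other vertices within distance three. Greedy coloring therefore splits $W$ into at most $\Delta^3+1$ classes, within each of which all distances are at least four.

Remove the classes one at a time using \eqref{eq:crec}. For a class $J$, let $U$ be the set of its neighbors among the remaining vertices. The neighborhoods of distinct members of $J$ are disjoint, and no edge joins them. So each clique in $U$ lies in the neighborhood of one member of $J$ and has size at most $r-1$. Hence
\begin{align*}
c(W)\le1+(\Delta^3+1)(\Delta+1)^{3r-3}\le(\Delta+1)^{3r},
\end{align*}
as claimed.
\end{proof}

Put $\delta_r=1/(4^r\,r!)$, so that $\delta_r=\delta_{r-1}/(4r)$. We show by induction on $r$ that
\begin{align}\label{eq:power}
c(W)\le(r+1)\,k(W)^{1-\delta_r}
\end{align}
whenever $W$ contains no clique of size $r+1$. This is clear if $r=0$ or $|W|\le1$. Otherwise write $k=k(W)\ge3$ and $D=k^{1/(4r)}$.

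Start with $W'=W$. As long as some $v\in W'$ has
\begin{align*}
k_v:=k(N(v)\cap W')>D,
\end{align*}
apply \eqref{eq:crec} with $J=\{v\}$ and $U=N(v)\cap W'$, and replace $W'$ by $W'-v$. The set $U$ has clique number at most $r-1$, so
\begin{align*}
c(U)\le r\,k_v^{1-\delta_{r-1}}\le r\,k_vD^{-\delta_{r-1}}.
\end{align*}
By \eqref{eq:krec}, the numbers $k_v$ of the removed vertices sum to at most $k$. These steps therefore contribute at most $rkD^{-\delta_{r-1}}=rk^{1-\delta_r}$ in total.

Consider the final set $W'$. If it spans no edge, then $c(W')\le2\le k^{3/4}$. Otherwise its maximum degree $\Delta\ge1$ satisfies $\Delta+1\le D$, and Claim~\ref{claim:degree} gives $c(W')\le D^{3r}=k^{3/4}$. Since $\delta_r\le1/4$, this proves \eqref{eq:power}. Part 3) follows from \eqref{eq:tauc} and \eqref{eq:power} with $W=V$ and $r=\omega$. The asymptotic statement uses $\kappa\ge n$.

\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}
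Let $C_W(x)=\sum_Qx^{|Q|}$, where $Q$ runs over the cliques in $W$, including $\emptyset$. For nonempty $W$, put $v=\max W$, $U=N(v)\cap W$, and $B=W\setminus(U+v)$. Then
\begin{align}\label{eq:Crec}
C_W(x)=C_{W-v}(x)+xC_U(x).
\end{align}
Define $\mathcal R(\emptyset)=\{\emptyset\}$. Let $\mathcal R(W)$ consist of $\mathcal R(W-v)$ and the sets
\begin{align*}
A\cup T,\qquad A\in\{\emptyset,\{v\},B,B+v\},\quad T\in\mathcal R(U).
\end{align*}
By \eqref{eq:Crec}, $|\mathcal R(W)|\le C_W(4)$.

We claim that if $h$ is $G$-submodular on $2^W$ and $|h|\le\varepsilon$ on $\mathcal R(W)$, then $|h|\le C_W(2)\varepsilon$ everywhere. This is clear for $W=\emptyset$. For nonempty $W$, induction gives $|h(K)|\le C_{W-v}(2)\varepsilon$ for all $K\subseteq W-v$. It also bounds each of the four functions $T\mapsto h(A\cup T)$ on $2^U$ by $C_U(2)\varepsilon$ in absolute value. For $K\subseteq W-v$ and $T=K\cap U$, inequality \eqref{eq:cond} gives
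\begin{align*}
h(\{v\}|T\cup B)\le h(\{v\}|K)\le h(\{v\}|T).
\end{align*}
Each end is a difference of values of two of those four functions. Hence
\begin{align*}
|h(K+v)|\le\big(C_{W-v}(2)+2C_U(2)\big)\varepsilon=C_W(2)\varepsilon,
\end{align*}
which proves the claim.

Apply the claim to $h=g-f$, with $\mathcal R=\mathcal R(V)\setminus\{\emptyset\}$. The theorem follows because $C_V(4)-1\le4^\omega\kappa$ and $C_V(2)\le2^\omega(\kappa+1)$.

\section{Proof of Corollary~\ref{cor:entropy}}\label{app:entropy}
The entropy function of the network is
\begin{align}\label{eq:pin}
\mathsf e(S)=\sum_{i\in S}H(Z_i)+\sum_{e:\,e\cap S\ne\emptyset}H(Y_e).
\end{align}
Its interaction graph is $G$, so part 1) follows from Proposition~\ref{prop:reduction} and Theorem~\ref{thm:main}.

For part 2), let $\Gamma_k^*\subseteq\mathbb R^{2^k-1}$ be the set of entropy functions of $k$ finite-valued variables. Its closure $\overline{\Gamma_k^*}$ is a convex cone~\cite{ZY}, and the interior of this cone is contained in $\Gamma_k^*$~\cite{Matus}. Put $\varphi_k(s)=\sum_{t=1}^s(k+1-t)$.

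\begin{claim}\label{claim:interior}
The function $S\mapsto\varphi_k(|S|)$ on $2^{[1:k]}$ lies in the interior of $\overline{\Gamma_k^*}$.
\end{claim}

\begin{proof}
The cone contains the $2^k-1$ linearly independent functions $S\mapsto\mathbf 1[S\cap T\ne\emptyset]$, $T\ne\emptyset$. So it has an interior point. Averaging over permutations gives an interior point of the form $\zeta(|S|)$.

The increments of $\varphi_k$ are positive and strictly decreasing. For small $\eta>0$, the same holds for $\varphi_k-\eta\zeta$. The latter is therefore a nonnegative combination of the functions $\min\{s,t\}$, $t\in[1:k]$. Each of these is proportional to the entropy function of a uniformly random codeword of a Reed--Solomon code. Thus $\varphi_k(|S|)$ is the sum of an interior point and a point of the cone.
\end{proof}

For a nonempty clique $Q$, let $\psi_Q(S)=\varphi_{|Q|}(|S\cap Q|)$. This counts the vertices and edges of $Q$ that meet $S$. For small $\eta>0$, the function $\mathsf e_0=\mathsf e-\eta\sum_Q\psi_Q$ has the form \eqref{eq:pin} with positive coefficients. It is therefore an entropy function.

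If $|\mathcal F|<\kappa(G)$, some nonzero $h\in\mathcal L_G$ vanishes on $\mathcal F$. By Lemma~\ref{lem:mobius},
\begin{align*}
(\mathsf e+th)(S)=\mathsf e_0(S)+\sum_Q\Big(\eta\psi_Q(S)+t\hat h(Q)\mathbf 1[Q\subseteq S]\Big).
\end{align*}
For small $t>0$, Claim~\ref{claim:interior} shows that the summand for $Q$ is an entropy function, with the variables outside $Q$ taken to be constant. A sum of entropy functions is realized by combining independent sources. So $\mathsf e+th$ is an entropy function that differs from $\mathsf e$ and agrees with it on $\mathcal F$.

\section{Proof of Proposition~\ref{prop:graphic}}\label{app:graphic}
Here $V$ is the edge set of a connected graph with $k\le n+1$ vertices. Let $D_x$ be the set of edges at a vertex $x$. Suppose that a submodular $g$ agrees with $r$ on $V$, on $\{e\}$ and $V-e$ for every $e$, on $V\setminus D_x$ for every $x$, and on $(V\setminus D_x)+e$ for every $e\in D_x$. This list has at most $5n+2$ sets.

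Since $g(\{e\}|S)\ge g(\{e\}|V-e)\ge0$ for $e\notin S$, the function $g$ is nondecreasing. If $e$ has an endpoint $x$ that meets no edge of $S$, then
\begin{align}\label{eq:newvertex}
1=g(\{e\}|V\setminus D_x)\le g(\{e\}|S)\le g(\{e\})=1.
\end{align}
Removing leaves one at a time gives $g(F)=|F|$ for every forest $F$. By monotonicity, $g\ge r$.

Now let $S\ne\emptyset$ form a connected subgraph on $s$ vertices. We can add $k-s$ edges in turn, each of which reaches a new vertex. By \eqref{eq:newvertex}, $g(S)+k-s\le g(V)=k-1$, so $g(S)\le r(S)$. Subadditivity over connected components extends this bound to all $S$. Hence $g=r$.

\section{Proofs of Corollary~\ref{cor:inequality} and Proposition~\ref{prop:bipartite}}\label{app:inequality}
\emph{Proof of Corollary~\ref{cor:inequality}.} Let $\mathcal F$ be a smallest rigid family. Let $\mathcal C$ be the polyhedral cone of $G$-submodular functions on $2^V$ that vanish at $\emptyset$. Then $\mathcal C\cap(-\mathcal C)=\mathcal L_G$.

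The restrictions of members of $\mathcal C$ to $\mathcal F$ form a polyhedral cone, say $\{z\in\mathbb R^{\mathcal F}:Mz\ge0\}$. Let $y$ be the sum of the rows of $M$. Then \eqref{eq:inequality} holds on $\mathcal C$, and so it holds with equality on $\mathcal L_G$.

Conversely, suppose that $f\in\mathcal C$ gives equality, and let $z$ be its restriction. Then $Mz=0$, so $-z$ is the restriction of some $h\in\mathcal C$. The function $f+h\in\mathcal C$ vanishes on $\mathcal F$ and is therefore zero. Thus $f=-h\in\mathcal L_G$.

\emph{Proof of Proposition~\ref{prop:bipartite}.} For any finite-valued $Y$ and any $S\subseteq V$, subadditivity of conditional entropy gives
\begin{align*}
\sum_{i\in S}I(X_i;Y)\le I(X_S;Y)+\mathrm{TC}(X_S).
\end{align*}
Apply this with $S=A$ and $Y=X_b$ for each $b\in B$, and then with $S=B$ and $Y=X_A$. We get
\begin{align*}
\sum_{ab\in E}I(X_a;X_b)\le{}&I(X_A;X_B)\\
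&+|B|\,\mathrm{TC}(X_A)+\mathrm{TC}(X_B).
\end{align*}
Since $n>|B|\ge1$, this proves \eqref{eq:bipartite}. It also shows that equality holds in \eqref{eq:bipartite} exactly when both total correlations vanish and $\sum_{ab\in E}I(X_a;X_b)=I(X_A;X_B)$.

Define $p\in\mathcal L_G$ by
\begin{align*}
p(S)=\sum_{i\in S}H(X_i)-\sum_{ab\in E:\,a,b\in S}I(X_a;X_b).
\end{align*}
It agrees with $\mathsf e$ on all cliques. The three equality conditions say that it also agrees with $\mathsf e$ on $A$, $B$, and $V$. By part 2) of Theorem~\ref{thm:main} and Proposition~\ref{prop:reduction}, this is equivalent to $\mathsf e=p$. By Lemma~\ref{lem:mobius}, that is equivalent to $\mathsf e\in\mathcal L_G$.

\section{Proof of Theorem~\ref{thm:learning}}\label{app:learning}
\emph{Proof of Part 1).} The learner keeps a graph $G'$ of discovered edges and a function $p\in\mathcal L_{G'}$, stored through its coefficients $\hat p$. Initially $G'$ is edgeless and $p=0$. We write $h=f-p$ for the current error. Answers are stored, so no set is queried twice. Edges are located by binary search, as is usual in graph reconstruction (see, e.g., \cite{RSW}).

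The learner runs $\textsc{Learn}(\emptyset,V)$ and outputs $p$. For $Q\subseteq Z$, the procedure $\textsc{Learn}(Q,Z)$ is as follows.
\begin{enumerate}[leftmargin=*]
\item If $Z=Q$, return.
\item If no element of $Z\setminus Q$ is adjacent in $G'$ to all of $Q$, do the following. Query $f(Z)$, and return if $h(Z)=0$. Otherwise, use binary search on a maximal chain from $Q$ to $Z$ to find consecutive sets $S-v$ and $S$ with $h(S-v)=0\ne h(S)$, and join $v$ to all of $Q$ in $G'$.
\item Choose $v\in Z\setminus Q$ adjacent in $G'$ to all of $Q$, and run $\textsc{Learn}(Q,Z-v)$.
\item Query $f(Q+v)$, add $h(Q+v)$ to the coefficient $\hat p(Q+v)$, and run $\textsc{Learn}(Q+v,Z)$.
\end{enumerate}

Call the state \emph{valid} for $(Q,Z)$ if $G'\subseteq G_f$, $p\in\mathcal L_{G'}$, the set $Q$ is a clique of $G'$, and $h$ vanishes at $Q$ and at every subset of $Z$ that does not contain $Q$. The initial state is valid for $(\emptyset,V)$.

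\begin{claim}\label{claim:learn}
If the state is valid for $(Q,Z)$, then $\textsc{Learn}(Q,Z)$ makes $h$ vanish on $2^Z$. It preserves $G'\subseteq G_f$ and $p\in\mathcal L_{G'}$, and it changes values of $p$ only at proper supersets of $Q$.
\end{claim}

\begin{proof}
We use induction on $|Z\setminus Q|$. The case $Z=Q$ is immediate.

Suppose that the condition in step 2 holds. Let $Q\subseteq S\subseteq Z$ and $v\in S\setminus Q$. There is some $q\in Q$ that is not adjacent to $v$ in $G'$. For every such $q$,
\begin{align}
h(S-v)-h(S)&=I_h(v;q|S-v-q)\label{eq:l1}\\
&=I_f(v;q|S-v-q)\ge0.\label{eq:l2}
\end{align}
Here \eqref{eq:l1} holds because $S-q$ and $S-v-q$ do not contain $Q$, and \eqref{eq:l2} holds because $p\in\mathcal L_{G'}$. So $h$ is nonincreasing on the interval $[Q,Z]=\{S:Q\subseteq S\subseteq Z\}$. If $h(Z)=0$, it vanishes on this interval, and hence on $2^Z$. Otherwise the binary search succeeds, because $h(Q)=0$. By \eqref{eq:l2}, every edge that it adds belongs to $G_f$.

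The state at step 3 is thus valid for $(Q,Z-v)$. By induction, after that call $h$ vanishes on $2^{Z-v}$, and it still vanishes on the subsets of $Z$ that do not contain $Q$. Together, these are all the subsets of $Z$ that do not contain $Q+v$.

The update in step 4 changes $p$ only at supersets of the clique $Q+v$, and it makes $h(Q+v)=0$. The state is now valid for $(Q+v,Z)$, and induction completes the proof.
\end{proof}

By Claim~\ref{claim:learn}, the output is $f$. It remains to count queries.

Every call that reaches step 3 splits $[Q,Z]$ into $[Q,Z-v]$ and $[Q+v,Z]$. The leaves of the recursion therefore partition $2^V$ into intervals. Their least elements are distinct cliques of $G_f$, one of which is empty. So there are at most $\kappa+1$ leaves and at most $\kappa$ internal calls, and step 4 makes at most $\kappa$ queries.

The condition in step 2 can hold only if $Q\ne\emptyset$. By repeatedly following the second recursive call, we see that each set $Z$ tested in step 2 is the greatest element of a leaf interval whose least element is nonempty. There are at most $\kappa$ such sets.

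Each binary search uses at most $\lceil\log_2n\rceil$ further queries and discovers at least one new edge. The total is at most $2\kappa+m\lceil\log_2n\rceil$. Since $p$ has at most $\kappa$ terms and $n\le\kappa$, the number of operations is polynomial in $\kappa$.

\emph{Proof of Part 2).} Bshouty and Mazzawi~\cite{BM} showed that a graph on $n$ vertices with at most $M$ edges of arbitrary real weights can be reconstructed from $O(M\log n/\log M)$ nonadaptive queries, each of which returns the total weight of the edges inside a vertex set. For $M\ge n$, let $\mathcal Q_M$ be such a family of $O(M)$ vertex sets. If $M\ge\binom n2$, we simply take all pairs. A function of the form \eqref{eq:quadratic} with at most $M$ nonzero weights $w_{ij}$ is then determined, among such functions, by its values on the singletons and on $\mathcal Q_M$.

The learner queries the singletons and then runs the following phase for $M=n,2n,4n,\ldots$.
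\begin{enumerate}[leftmargin=*]
\item Continue the learner of part 1) for up to $M$ more queries. If it finishes, output its answer.
\item Query $\mathcal Q_M$, and look for a quadratic $p$ with at most $M$ nonzero weights that agrees with $f$ on $\mathcal Q_M$ and on the singletons.
\item If such a $p$ exists and $\kappa(G_p)\le M$, query a rigid family for $G_p$ of size at most $2M$. Output $p$ if it agrees with $f$ on this family.
\end{enumerate}
Every output is correct, by part 1) and Proposition~\ref{prop:reduction}. Phase $M$ uses $O(M)$ queries, so the total is of the order of the last value of $M$. By step 1, this is $O(\kappa+m\log n)$. If $f$ is quadratic, then $p=f$ in any phase with $M\ge\kappa$, and the learner stops no later than the first such phase. Since $\kappa\ge n$, it uses $O(\kappa)$ queries in this case.

\end{document}
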